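# Q-learning with linear features for stochastic shortest path problems: a tower of exponentials is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the estimation of the optimal Q-factors of a stochastic shortest path problem from individual transitions of a fixed exploring policy, given features whose span contains these Q-factors up to an error $\epsilon$. In discounted problems the final error can be kept within a multiple of $\epsilon$ that is linear in the horizon. We show that without discounting, the best possible multiple is a tower of exponentials whose height equals the horizon up to an additive constant. The same is true of the number of transitions needed to reach a constant accuracy when $\epsilon=0$. The lower bound applies to every method. It holds on problems with two features, only proper policies, and at most two binary decisions per episode, on which a constant number of complete episodes would suffice. The upper bound is attained by a Q-learning algorithm that allows improper policies and costs of both signs. Its error bound is independent of the numbers of states and features, and its output converges to the optimal Q-factors with probability 1 when $\epsilon=0$.

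**Keywords** Markov decision processes · Stochastic shortest paths · Q-learning · Function approximation · Off-policy learning · Lower bounds

## 1 Introduction

A stochastic shortest path (SSP) problem is a Markov decision problem in which costs accumulate, undiscounted, until a destination is reached. We work with the finite model of Yu and Bertsekas (2013a). The state space is $S_o=S\cup\{0\}$, where the destination $0$ is absorbing and cost-free. Using a control $u$ from the finite set $U(i)$ at a state $i\in S$ leads to state $j$ with probability $p_{ij}(u)$, at a cost $\hat g(i,u,j)$ of either sign.

The total cost $J_\pi(i)$ of a policy $\pi$ is the lower limit of its expected finite-stage costs from $i$, and $J^*(i)=\inf_\pi J_\pi(i)$. A policy is *proper* if it leads to $0$ with probability 1 (w.p.1) from every state. A trajectory that runs until it reaches $0$ is an *episode*. Throughout the paper we use the model assumption of Bertsekas and Tsitsiklis (1991).

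**Assumption 1.1**

(i) Some deterministic stationary policy is proper.

(ii) Each deterministic stationary policy that is not proper has total cost $+\infty$ from some state.

With a lookup table, this model behaves much like the discounted one. Q-learning converges (Tsitsiklis 1994; Yu and Bertsekas 2013b), and so do the policy iteration-like algorithms of Yu and Bertsekas (2013a). When all policies are proper, the resemblance has a simple explanation: the Bellman mapping is a contraction in a weighted sup-norm (Bertsekas and Tsitsiklis 1996, Proposition 2.2).

Large problems call for an approximation of the Q-factors by linear combinations of features. The usual form of Q-learning can then diverge (Baird 1995), and its projected equation can have spurious solutions even if the optimal Q-factors $Q^*$ lie in the span of the features (Mehta and Meyn 2026). Optimal stopping is a well-known exception (Tsitsiklis and Van Roy 1999). Yu and Bertsekas (2013a, Sect. 4) built on this exception to obtain an approximate algorithm for SSP problems. They bounded its performance in terms of the errors made at each iteration, assuming that all policies are proper, and they left more general SSP models open.

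Behind this lies a question that does not refer to any particular algorithm. Suppose that the features can represent $Q^*$ to within $\epsilon$, and that we observe transitions of a policy that tries every control. How well can $Q^*$ be recovered, if the guarantee is not to depend on the number of states?

For a discount factor $\alpha$ and unlimited data, aggregation gives an error of order $\epsilon/(1-\alpha)$ (Gordon 1995; Tsitsiklis and Van Roy 1996). Xie and Jiang (2021) turned this idea into a finite-sample method under a strong coverage condition, and Amortila et al. (2023) studied the optimal approximation factors for discounted policy evaluation. On the negative side, Foster et al. (2022) showed that no sample bound independent of the number of states is possible if the data may include unreachable states. For data that are produced by running a policy and that cover every control, the lower bounds known to us are singly exponential in the horizon (Foster et al. 2022; Jia et al. 2024). Tkachuk et al. (2024) showed that complete trajectories allow polynomial sample bounds under a coverage condition, when the Q-factors of all policies are linear. All these works concern discounted or finite-horizon problems.

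In this paper we answer the question for SSP problems. Define

$$\operatorname{tow}(0)=1,\qquad \operatorname{tow}(s+1)=2^{\operatorname{tow}(s)},$$

and let $\log^* y$ be the least $s$ with $\operatorname{tow}(s)\ge y$. Let $m$ bound the expected time to termination of nearly optimal policies. We prove that the optimal amplification of $\epsilon$ is

$$\operatorname{tow}\bigl(m\pm O(1)\bigr),$$

and that so is the number of transitions needed for constant accuracy when $\epsilon=0$. Thus a guarantee independent of the number of states does exist under Assumption 1.1, but it cannot be made elementary in the horizon.

This holds even when all policies are proper. The weighted sup-norm contraction is then present, but its weights are unknown to the learner. In our examples every policy has a likelihood ratio of at most 4 over an entire episode, relative to the exploring policy. The examples therefore separate learning from transitions, as in Q-learning, from learning from episodes: one needs a tower of samples and the other a constant number.

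The paper is organized as follows. Section 2 formulates the problem and states the results. Section 3 proves the lower bound and extends it to multistep data. Section 4 gives the Q-learning algorithm that attains the upper bound.

## 2 Problem formulation and main results

### 2.1 Background and notation

Let $R=\{(i,u)\mid i\in S,\ u\in U(i)\}$, let $g(i,u)$ be the expected one-stage cost, and define

$$(FQ)(i,u)=g(i,u)+\sum_{j\in S}p_{ij}(u)\min_{v\in U(j)}Q(j,v),\qquad (i,u)\in R.$$

We use the following facts from Bertsekas and Tsitsiklis (1991). Under Assumption 1.1, $F$ has a unique fixed point $Q^*$, and $J^*(i)=\min_uQ^*(i,u)$. Every deterministic stationary policy that attains these minima is optimal and proper.

The *gap* of a control is $\Delta(i,u)=Q^*(i,u)-J^*(i)$. Given an integer $m\ge1$, we call a control *good* if its gap is less than $1/m$.

**Definition 2.1** An SSP problem has *horizon at most $m$* if every deterministic stationary policy that uses only good controls terminates in expected time at most $m$ from every state.

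Every problem that satisfies Assumption 1.1 has a finite horizon, because for large $m$ the good controls are those with zero gap. If all policies terminate in expected time at most $m$, the horizon is at most $m$. In particular, a discounted problem, viewed as one that terminates with probability $1-\alpha$ at each stage, has horizon at most $\lceil1/(1-\alpha)\rceil$.

Each pair has a feature vector $\phi(i,u)\in\Re^d$, and we write $(\Phi r)(i,u)=\phi(i,u)'r$. With $\|\cdot\|$ the Euclidean norm, we fix the scale and define the *approximation error* by

$$|\hat g(i,u,j)|\le1,\qquad\|\phi(i,u)\|\le1,\qquad \epsilon=\min_{\|r\|\le1}\|\Phi r-Q^*\|_\infty. \tag{2.1}$$

### 2.2 Data and methods

Episodes start from a distribution $\sigma$ on $S$ and follow a stationary randomized policy $\nu$ with

$$\nu(u\mid i)\ge1/A,\qquad(i,u)\in R. \tag{2.2}$$

We call the SSP problem, together with $\phi$, $\sigma$ and $\nu$, an *instance*.

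If the horizon is at most $m$, an optimal policy terminates within $2m$ stages with probability at least $1/2$. So $\nu$ does so with probability at least $A^{-2m}/2$, and the expected length $H_\nu$ of an episode satisfies

$$H_\nu\le4mA^{2m}. \tag{2.3}$$

A transition is sampled by drawing a stage $\tau\ge0$ and a pair $(i,u)\in R$ with probability $\mathbf P_\nu(i_\tau=i,u_\tau=u)/H_\nu$, and then drawing $j$ with probability $p_{ij}(u)$. This amounts to picking a transition at random from a long run of $\nu$ that restarts at termination. The *record* of the transition is

$$\bigl(\tau,\ \phi(i),\ \phi(i,u),\ \hat g(i,u,j),\ \phi(j)\bigr),$$

where $\phi(i)=\{\phi(i,v)\mid v\in U(i)\}$ and $\phi(0)=\emptyset$. A minimum over the empty set is taken to be $0$.

We denote the law of $(i,u)$ by $\xi$, and we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$, $p<\infty$, for the inner product and the $L_p$ norm under $\xi$. Every transition into a state $j\in S$ is followed by a choice of control at $j$. Hence, by (2.2),

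$$\xi^+(j):=\sum_{(i,u)\in R}\xi(i,u)p_{ij}(u)\le A\,\xi(j,v),\qquad(j,v)\in R. \tag{2.4}$$

A *method* is any rule, possibly randomized, that maps $T$ independent records to an estimate $\hat Q$ or to a policy $\pi$. We allow $T=\infty$, which means that the law of a record is given. The method may know $m$, $\epsilon$, $\nu$ and the feature map, and it may use unlimited computation. Its *error* is $\|\hat Q-Q^*\|_1$ in the first case. In the second case it is the *loss* $\sum_i\sigma(i)(J_\pi(i)-J^*(i))$.

Q-learning with a replay buffer, fitted value iteration, least-squares temporal difference methods and aggregation by features are all of this type when they are applied to such data.

The following standard observation (cf. Gordon 1995; Tsitsiklis and Van Roy 1996) serves as a baseline.

**Proposition 2.1** *Suppose that $\zeta:S\to[1,m]$ satisfies $\sum_{j\in S}p_{ij}(u)\zeta(j)\le\zeta(i)-1$ for all $(i,u)\in R$, and that $\zeta(i)$ is determined by $\phi(i,u)$. Then the law of a record determines a vector $\hat Q$ with $\|\hat Q-Q^*\|_1\le(2m+1)\epsilon$.*

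*Proof* On functions of the feature vectors that occur under $\xi$, define

$$(\hat FQ)(y)=\mathrm E\Bigl[\hat g+\min_{z\in\phi(j)}Q(z)\Bigm|\phi(i,u)=y\Bigr].$$

This mapping is monotone, and it is a contraction in the $\zeta$-weighted sup-norm. If $f=\Phi r$ attains the minimum in (2.1), then $|\hat Ff-f|\le2\epsilon$.So $\hat F$ maps the interval $[f-2\epsilon\zeta,\ f+2\epsilon\zeta]$ into itself, and its fixed point $\hat Q$ lies there. □

In a discounted problem $\zeta$ is constant, and the proposition applies. In an SSP problem whose policies all terminate in expected time at most $m$, such a $\zeta$ exists, but the features need not determine it.

### 2.3 Main results

**Theorem 2.1** *There are absolute constants $c\in\mathbb N$ and $\eta>0$ such that the following holds for every integer $m\ge c$ and for either notion of error.*

(i) *There are two instances with $\epsilon\le1/\operatorname{tow}(m-c)$ whose records have the same law. Every method, with any $T\le\infty$, has expected error at least $\eta$ on one of them.*

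(ii) *There are two instances with $\epsilon=0$ such that every method with $T\le\operatorname{tow}(m-c)$ has expected error at least $\eta$ on one of them.*

(iii) *In all four instances $d=2$, and every policy terminates in expected time at most $m$. Each state has one or two controls, $\nu$ is uniform, and no episode contains more than two visits to states with two controls. Importance sampling from complete episodes of $\nu$ finds an optimal policy, with any prescribed confidence, using a number of episodes that is independent of $m$.*

**Theorem 2.2** *Consider an instance that satisfies Assumption 1.1, has horizon at most $m$, and satisfies (2.1) and (2.2). Let $p$ be an even integer with*

$$p\ge\operatorname{tow}\bigl(m+\log^*(8A)\bigr). \tag{2.5}$$

*Then the output $\bar Q_T$ of the algorithm (4.1)–(4.4) satisfies*

$$\mathrm E\,\|\bar Q_T-Q^*\|_p\le(2p+1)\epsilon+6\,T^{-1/(2p)},\qquad T\ge1, \tag{2.6}$$

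*and*

$$\limsup_{T\to\infty}\|\bar Q_T-Q^*\|_p\le(2p+1)\epsilon\quad\text{w.p.1.} \tag{2.7}$$

The theorems are proved in Sects. 3 and 4, respectively. Since $\|\cdot\|_1\le\|\cdot\|_p$, together they determine the height of the tower.

**Corollary 2.1** *Fix $A\ge2$, and consider the estimation of $Q^*$ on all instances with horizon at most $m$. Let $C(m)$ be the infimum of the numbers $C$ for which some method with $T=\infty$ has expected error at most $C\epsilon$. Let $T(m)$ be the least $T$ for which some method has expected error less than $\eta$ whenever $\epsilon=0$. Then, as $m\to\infty$,*

$$\log^*C(m)=m+O(1),\qquad\log^*T(m)=m+O(1).$$

## 3 The lower bound

We construct two problems with the same transition probabilities. Their optimal costs are $x/2$ and $-x/2$ away from the initial state, where $x$ is a feature. Costs are incurred in proportion to the changes in $x$. If the upward and downward changes out of each value of $x$ cancel under $\xi$, the records cannot reveal the sign.

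The difficulty is that every trajectory must bring $x$ down to $0$ in about $m$ stages. To see informally how this is possible, suppose that the values of $x$ are arranged in levels whose traffic decreases geometrically with height. A trajectory that has descended $a$ levels is an exponentially small part of the traffic at its present level. It can therefore fall a number of levels that is exponential in $a$ without upsetting the cancellation. Each stage of the descent adds one exponential.

### 3.1 Construction

Fix $\kappa\in(0,1)$; Theorem 2.1 uses $\kappa=1/2$. In this section a constant is a number that depends only on $\kappa$. Let

$$\rho=\frac{1+\kappa}2,\qquad C_0=\frac8{\log_2(1/\rho)}>8.$$

Let $L\ge C_0\log_2C_0$ be an integer constant, to be fixed in Lemma 3.2, and put

$$\lambda=1-L^{-2},\qquad\Lambda=\frac1{2\lambda-1},\qquad x_l=\frac l{l+L},\quad l=0,1,\dots.$$

Define

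$$a_j=j\quad(0\le j\le L),\qquad a_{j+1}=\lceil\rho^{-a_j/4}\rceil\quad(j\ge L). \tag{3.1}$$

If $j\ge L$ and $a_j\ge L$, then $a_{j+1}\ge2^{2a_j/C_0}\ge C_0\,2^{a_j/C_0}>a_j$. So the sequence is strictly increasing, and $a_{L+s}\ge C_0\operatorname{tow}(s)$ for all $s\ge0$.

Given $m$, let

$$s=m-L^2-2L-4,\qquad N=\operatorname{tow}(s).$$

We take $m$ large enough that $N\ge L^2$. Then

$$a_{L+s}\ge N+L. \tag{3.2}$$

**States.** Apart from a *root* and a *reservoir*, the states in $S$ lie on disjoint *routes*. A route is a sequence of states, followed by the destination. Each route has a weight, and each of its states has a level.

For $h=1,\dots,N+L$, route $h$ has weight $\rho^h$ and consists of the following states, in this order:

- *climbing states* at the levels $\max\{1,h-L\},\dots,h-1$ (none if $h=1$);
- a *gate* at level $h$;
- *descending states* at the levels $h-a_0,\ h-a_1,\dots$, for as long as these are positive.

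For $l=1,\dots,N$ there is also a *short route*, which consists of a single state at level $l$. Its positive weight will be chosen in Lemma 3.2.

We put $x(i)=x_l$ for a state $i$ at level $l$, and $x(0)=0$.

**Transitions and costs.** We define two problems, $M_+$ and $M_-$.

(a) Let $i$ be a route state other than a gate, and let $i^+$ be the next state. Put

$$D(i)=x(i)-x(i^+),\qquad\theta(i)=\frac{|D(i)|}{1+|D(i)|}<\frac12 .$$

There is one control. With probability $1-\theta(i)$ the system moves to $i^+$ at no cost. With probability $\theta(i)$ it remains at $i$. We call this transition a *pause*, and its cost in $M_\pm$ is $\pm\frac12\operatorname{sgn}D(i)$.

(b) A gate has two controls. *Continue* leads to the next state at no cost, and *stop* leads to $0$ at cost $1/2$. The policy $\nu$ continues with probability $\kappa$. We put $D(i)=\theta(i)=0$ for a gate.

(c) The reservoir has one control, which is cost-free. The system remains there with probability $\lambda$. Otherwise it moves to the first state of a route, chosen in proportion to the weights.

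(d) The root $i_0$ is the initial state. It has two cost-free controls, which $\nu$ uses with equal probabilities. *Quit* leads to $0$. *Enter* leads to a state drawn in proportion to a measure $\chi$ on $S\setminus\{i_0\}$, which is defined in Sect. 3.2.

For the reservoir, let $x(i)$ be the expected value of $x$ at the first route state reached from it. For the root, let $x(i_0)$ be the expected value of $x$ after entering. Thus $x_1\le x(i)<1$ for all $i\in S$.

We also define two problems $M'_\pm$. They differ from $M_\pm$ only in that pauses at levels above $N$ are cost-free.

**Features.** Stop has feature vector $(0,1)$ and quit has $(0,0)$. Every other pair $(i,u)$ has $(x(i),0)$. Let $r_\pm=(\pm\frac12,\frac12)$.

**Lemma 3.1** *In all four problems, every policy terminates in expected time at most $m$. In $M_\pm$ we have $Q^*=\Phi r_\pm$, and in $M'_\pm$ we have $\|Q^*-\Phi r_\pm\|_\infty\le1/N$.*

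*Proof* By (3.2), a route has at most $L+1+(L+s)$ states. The expected number of pauses at a state $i$, once it is reached, is $|D(i)|$. These numbers sum to at most 2 along a route. The root and the reservoir add at most $1+L^2$ stages in expectation, so the total is at most $m$.

We check that $\Phi r_\pm$ solves Bellman's equation in $M_\pm$. Its minimum over the controls at any state $i\ne i_0$ is $\pm x(i)/2$, since $x(i)<1$. In case (a), the equation reduces to

$$(1+|D(i)|)\,x(i)=D(i)+|D(i)|\,x(i)+x(i^+),$$

which is the definition of $D(i)$. The other cases follow from the definition of $x$.

A route has at most $2L$ climbing or descending states above level $N$. Each of them moves by exactly one level, since a descending state at level $h-a_j>N$ has $a_j<L$. So $|D(i)|\le L/N^2$ for each of them.

Passing from $M_\pm$ to $M'_\pm$ therefore changes the Q-factors of any policy by at most $\frac12\cdot2L\cdot L/N^2\le1/N$. The same bound holds for their infimum $Q^*$. □

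### 3.2 The law of the records

We choose $\chi$ so that the stage $\tau$ carries no information. Let $W$ be the total weight of the routes, and give the reservoir mass $W/(1-\lambda)$. Along each route, define recursively

$$\chi(i)=\frac{\operatorname{in}(i)}{\lambda-\theta(i)},\qquad w(i)=(1-\theta(i))\chi(i). \tag{3.3}$$

Here $\operatorname{in}(i)$ is the weight of the route if $i$ is its first state. Otherwise, with $i^-$ the preceding state, $\operatorname{in}(i)=\kappa w(i^-)$ if $i^-$ is a gate, and $\operatorname{in}(i)=w(i^-)$ if it is not.

These equations say that $\chi$ is a left eigenvector, with eigenvalue $\lambda$, of the transition matrix of $\nu$ on $S\setminus\{i_0\}$. Writing $|\chi|$ for its total mass, we obtain

$$\mathbf P_\nu(i_\tau=i)=\tfrac12\lambda^{\tau-1}\chi(i)/|\chi|,\qquad\tau\ge1,\ i\in S\setminus\{i_0\}. \tag{3.4}$$

Hence $H_\nu=1+L^2/2$. Moreover, given $\tau\ge1$, the sampled transition is independent of $\tau$, and it is a pause at $i$ with probability

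$$\chi(i)\theta(i)/|\chi|=w(i)|D(i)|/|\chi|. \tag{3.5}$$

Since $0\le\theta(i)\le1/2$, we also have

$$\operatorname{in}(i)\le w(i)\le\Lambda\operatorname{in}(i). \tag{3.6}$$

**Lemma 3.2** *If the constant $L$ is large enough, the short routes can be given positive weights such that*

$$\sum_{i\text{ at level }l}w(i)D(i)=0,\qquad l=1,\dots,N. \tag{3.7}$$

*Proof* The short route at level $l$ contributes to the $l$th sum only, and its contribution is a positive multiple of its weight. So it is enough to show that the other routes contribute a strictly negative amount.

Fix $l\le N$ and let $n_l=L/(l+L)^2$. For every $l'\ge0$,

$$x_{l'}-x_l=n_l\,(l'-l)\,\frac{l+L}{l'+L}.$$

Consequently,

$$x_{l+1}-x_l\ge n_l\frac L{L+1},\qquad x_l-x_{l-b}\le n_l\,b\Bigl(1+\frac bL\Bigr),\quad1\le b\le l. \tag{3.8}$$

Each of the routes $h=l+1,\dots,l+L$ has a climbing state at level $l$, and $w\ge\rho^h$ there by (3.6). The sum of $w|D|$ over the climbing states at level $l$ is thus at least

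$$n_l\rho^l\cdot\frac L{L+1}\cdot\frac{\rho(1-\rho^L)}{1-\rho}. \tag{3.9}$$

The descending states at level $l$ lie on the routes $h=l+a_j$ with $j\ge0$ and $h\le N+L$, one on each. The one indexed by $j$ is among the first $L+j+2$ states of its route, and it comes after the gate. So it satisfies

$$w\le\kappa\,\Lambda^{L+j+2}\rho^{\,l+a_j}.$$

It falls by $b\le a_{j+1}-a_j$ levels. For $j<L$ we have $b=1$. For $j\ge L$, (3.1) gives $b\le\rho^{-a_j/4}$, and hence $b(1+b/L)\le2\rho^{-a_j/2}$.

Take $L$ large enough that $\Lambda\le\rho^{-1/4}$. Then $\Lambda^j\le\rho^{-a_j/4}$, because $j\le a_j$. By (3.8), the sum of $wD$ over the descending states at level $l$ is at most

$$n_l\rho^l\cdot\kappa\Lambda^{2L+2}\left[\frac{1+1/L}{1-\rho}+2\sum_{a\ge L}\rho^{a/4}\right]. \tag{3.10}$$

The factors that multiply $n_l\rho^l$ in (3.9) and (3.10) do not depend on $l$ or $N$. As $L\to\infty$, they tend to $\rho/(1-\rho)$ and $\kappa/(1-\rho)$, respectively. Since $\rho>\kappa$, the first exceeds the second when $L$ is large. □

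We fix such a constant $L$ and such weights.

**Lemma 3.3** *A record has the same law in $M'_+$ and $M'_-$. Its laws in $M_+$ and $M_-$ differ by at most $2L^2\Lambda^{2L+1}\rho^N$ in total variation.*

*Proof* The problems differ only in the costs of pauses. The record of a pause consists of $\tau$, the cost $\pm1/2$, and features that depend only on the level.

By (3.5) and (3.7), the two signs of the cost are equally likely, given $\tau$ and given that the transition is a pause at a level $l\le N$. Reversing these signs therefore leaves the law unchanged. This proves the first assertion.

It also shows that the laws in $M_\pm$ differ only on pauses above level $N$. These occur on $L$ routes of weight at most $\rho^{N+1}$. On each such route they occur at no more than $2L$ states, all among the first $2L+1$. Since $|\chi|\ge\rho$, (3.5) and (3.6) bound their probability by $2L^2\Lambda^{2L+1}\rho^N$, even conditionally on $\tau\ge1$. □

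### 3.3 Proof of Theorem 2.1

Let $\gamma=x_1/4=1/(4(L+1))$. Choose the constant $c\ge L^2+2L+4$ so large that $m\ge c$ implies

$$N\ge L^2,\qquad1/N\le\gamma,\qquad2NL^2\Lambda^{2L+1}\rho^N\le1/4.$$

Note that $N\ge\operatorname{tow}(m-c)$. We use the pair $M'_\pm$ for part (i) and the pair $M_\pm$ for part (ii). Their approximation errors are as stated, by Lemma 3.1.

By Lemma 3.3, in either case the two laws of the data differ by at most $1/4$ in total variation. The following argument needs only the bound $1/2$.

By Lemma 3.1, $Q^*(i_0,\text{enter})$ is at least $\gamma$ in the $+$ problem and at most $-\gamma$ in the $-$ problem. In both, $Q^*(i_0,\text{quit})=0$. Let $z_\pm$ be the probability that the returned policy enters. Then $|z_+-z_-|\le1/2$, and the two expected losses sum to at least

$$\gamma z_++\gamma(1-z_-)\ge\gamma/2 .$$

For a method that returns an estimate, let $z_\pm$ instead be the probability that $\hat Q(i_0,\text{enter})<0$. The same inequality bounds the sum of the two expected errors at this pair from below. The pair has $\xi$-probability $1/(2+L^2)$. So parts (i) and (ii) hold with $\eta=\gamma/(4(2+L^2))$.

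It remains to prove the last assertion of part (iii). In all four problems it is optimal to continue at a gate, since the expected cost of the descent is less than $1/2$. Thus one only needs the sign of the cost of the policy $\pi$ that enters and always continues. This cost has absolute value at least $\gamma$.

Given the route states visited, the number $Y$ of pauses under $\pi$ is a sum of independent geometric variables with means $|D(i)|<1$. Its conditional mean is at most 2 and its conditional variance is at most 4, so $\mathrm E[Y^2]\le8$. The total cost is at most $Y/2$ in absolute value, and the likelihood ratio of $\pi$ to $\nu$ is at most 4.

The importance-weighted cost of an episode of $\nu$ is therefore unbiased, with second moment at most 8. Chebyshev's inequality completes the proof. □

### 3.4 Richer data

The lower bound is not removed by sampling closer to the optimal policy at the gates, by multistep returns of fixed length, or by access to the states themselves. The argument for the last of these is the random labeling device of Foster et al. (2022).

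**Proposition 3.1** *The lower bounds on the loss in Theorem 2.1(i) and (ii) extend to each of the following settings.*

(a) *The policy $\nu$ uses the optimal control at the gates with any fixed probability $\kappa\in(0,1)$. The constants then depend on $\kappa$.*

(b) *Each sample is a window that contains the records of $K$ consecutive transitions, cut short at termination. The bound $\operatorname{tow}(m-c)$ is then replaced by $\operatorname{tow}(\lfloor m/K\rfloor-c)$, for $m\ge cK$.*

(c) *Each record also contains the names of $i$ and $j$, and $T$ is finite. The two instances are then replaced by a finite family, which depends on $T$ and has a common feature map.*

*Proof* Part (a) was proved above.

For part (b), start from the construction for $\lfloor m/K\rfloor$. In front of each state $i\in S\setminus\{i_0\}$, insert a corridor of $K-1$ cost-free states with one control and feature vector $(x(i),0)$. Direct every transition into $i$, including a transition from $i$ to itself, to the start of its corridor. The approximation error bounds are unchanged, and the expected termination times are at most $m$.

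The original transitions now occur at stages $0,K,2K,\dots$. Each window contains exactly one of them, and it is determined by the original record and its position in the window. An original transition appears in $K$ windows if $\tau\ge1$, and in one if $\tau=0$. So the proof of Lemma 3.3 applies to windows, with the same bound.

For part (c), replace each state in $S\setminus\{i_0\}$ by $n_0=16T^2$ copies, and let each transition go to a uniformly chosen copy. Group the copies by their feature sets $\phi(i)$. Within each group, assign the names by a uniformly random permutation.

The data contain at most $2T$ copies, and these are distinct except with probability at most $2T^2/n_0=1/8$. When they are distinct, their names are a uniform sample without replacement from the respective groups, whatever the underlying states are.

So for either sign, the law of the data is within $1/8$ of a law that is obtained from the original records by one fixed randomization. The two laws then differ by at most $1/4+2/8=1/2$. The argument of Sect. 3.3 bounds the loss on average over the names, and hence for some choice of names. □

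## 4 A Q-learning algorithm and error bound

### 4.1 Algorithm

At a fixed point of linear Q-learning, the temporal differences are orthogonal to the features. Our algorithm makes them asymptotically orthogonal to all homogeneous polynomials of degree $k=p-1$ in the features and the current estimate.

It does so by the defensive forecasting step of Vovk et al. (2005), which we apply with a bootstrapped target. Testing a Bellman error against functions of two candidate estimates is an idea of Xie and Jiang (2021). Related calibration conditions are studied by van der Laan and Kallus (2025), and $L_p$ analyses of value iteration by Munos (2007). The new ingredient is the inequality of Sect. 4.2, which replaces the contraction provided by a discount factor.

Let $[y]$ denote the point of $[-1,1]$ nearest to $y$. For $t=0,1,\dots$, the algorithm receives a record with feature vector $\phi_t$, cost $\hat g_t$ and successor $j_t$. From the earlier iterations it has the polynomial

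$$G_t(z,q)=\sum_{t'<t}\delta_{t'}\,(\phi_{t'}'z+q_{t'}q)^k,\qquad z\in\Re^d,\ q\in\Re. \tag{4.1}$$

For a feature vector $z$, its current estimate $Q_t(z)\in[-2,2]$ is defined as follows:

- if $G_t(z,2)\ge0$, it is $2$;
- otherwise, if $G_t(z,-2)\le0$, it is $-2$;
- otherwise, it is the first point $q$ with $|G_t(z,q)|\le1/4$ that is found by bisection.

In every case,

$$G_t\bigl(z,Q_t(z)\bigr)\bigl(y-Q_t(z)\bigr)\le1,\qquad y\in[-2,2]. \tag{4.2}$$

The algorithm then sets

$$q_t=Q_t(\phi_t),\qquad\delta_t=\hat g_t+\Bigl[\min_{z\in\phi(j_t)}Q_t(z)\Bigr]-q_t. \tag{4.3}$$

We write $Q_t(i,u)$ for $Q_t(\phi(i,u))$. The output after $T$ records is

$$\bar Q_T=\frac1T\sum_{t<T}Q_t. \tag{4.4}$$

This output is a function of the features, in general a nonlinear one.

For $\|z\|\le1$ and $|q|\le2$ we have $|\partial G_t/\partial q|\le8tk5^{k-1}$, so a bisection takes $O(p+\log(t+1))$ steps. The total number of arithmetic operations is polynomial in $T$, $d$, $A$ and $p$. It does not depend on the number of states.

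### 4.2 A basic inequality

From now on we assume the conditions of Theorem 2.2. Let $\Gamma(y)=Ae^{2y}$, and let $B=\Gamma^m(1)$, where $\Gamma^m$ is the $m$-fold composition.

For $y\ge1$ we have $8A\,\Gamma(y)\le2^{8Ay}$. By induction, $8A\,\Gamma^s(1)\le\operatorname{tow}(s+\log^*(8A))$ for all $s\ge0$. Also, $\Gamma^{m-1}(1)\ge m$. Thus (2.5) gives

$$p\ge8AB,\qquad B\ge Ae^{2m}. \tag{4.5}$$

We first construct weights whose expected value grows by one exponential at each use of a good control. They appear only in the analysis.

**Lemma 4.1** *There is a function $\beta:S_o\to[1,B]$ such that $\Gamma(\beta(i))\le B$ for all $i\in S$, and*

$$\bar\beta(i,u):=\sum_{j\in S_o}p_{ij}(u)\beta(j)\ge\Gamma(\beta(i))\quad\text{for every good control }u\in U(i).$$

*Proof* Let $\zeta(i)\in[1,m]$ be the largest expected termination time from $i\in S$ when only good controls are used, and let $\zeta(0)=0$. Bellman's equation for this maximization gives

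$$\sum_{j\in S_o}p_{ij}(u)\zeta(j)\le\zeta(i)-1\quad\text{for good }u.$$

Define $\psi$ on $[0,\infty)$ to be linear on $[0,1]$, with $\psi(0)=1$ and $\psi(1)=\Gamma(1)$, and extend it by $\psi(y+1)=\Gamma(\psi(y))$. This function is continuous and increasing, and $\psi(m)=B$.

It is convex on $[0,2]$, because $\Gamma$ is convex and $\Gamma'(1)\ge1$. Since $\Gamma$ is convex and increasing, $\psi$ is then convex on each of the overlapping intervals $[s,s+2]$, $s=0,1,\dots$. So it is convex everywhere.

Put $\beta(i)=\psi(m-\zeta(i))$. For $i\in S$ we have $\Gamma(\beta(i))=\psi(m-\zeta(i)+1)\le B$. For good $u$, Jensen's inequality gives

$$\bar\beta(i,u)\ge\psi\Bigl(m-\sum_{j\in S_o}p_{ij}(u)\zeta(j)\Bigr)\ge\psi(m-\zeta(i)+1)=\Gamma(\beta(i)).\qquad\square$$

Let $\tilde F$ be the Bellman mapping with the truncation used in (4.3):

$$(\tilde FQ)(i,u)=g(i,u)+\sum_{j\in S}p_{ij}(u)\Bigl[\min_{v\in U(j)}Q(j,v)\Bigr].$$

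Powers of vectors are taken componentwise. Recall that $k=p-1$ is odd.

**Proposition 4.1** *Let $f\in\Re^{|R|}$ satisfy $\|f\|_\infty\le1$ and $\|f-Q^*\|_\infty\le\epsilon\le1/(4m)$. Then for every $Q\in\Re^{|R|}$, with $X=f-Q$,*

$$\bigl\langle X^k,\ \tilde FQ-Q\bigr\rangle\ge\frac1p\|X\|_p^p-2\epsilon\|X\|_p^{k}. \tag{4.6}$$

*Proof* Let $Z(0)=0$, and for $j\in S$ let

$$Z(j)=\min_vf(j,v)-\bigl[\min_vQ(j,v)\bigr],$$

so that $|Z(j)|\le2$. With $(PZ)(i,u)=\sum_jp_{ij}(u)Z(j)$, we have

$$\tilde FQ-Q=X-PZ+(Ff-f).$$

Since $F$ is nonexpansive, $\|Ff-f\|_\infty\le2\epsilon$. So it is enough to prove that

$$p\,\langle X^k,\ X-PZ\rangle\ge\|X\|_p^p. \tag{4.7}$$

We first show that each $j$ with $Z(j)\ne0$ has a control $v_j$ such that

$$|X(j,v_j)|\ge|Z(j)|+f(j,v_j)-\min_vf(j,v). \tag{4.8}$$

If $Z(j)<0$, then $[\min_vQ(j,v)]>-1$, so $\min_vQ(j,v)\ge[\min_vQ(j,v)]$. In this case a minimizer of $f(j,\cdot)$ satisfies (4.8). If $Z(j)>0$, then $[\min_vQ(j,v)]<1$, so $\min_vQ(j,v)\le[\min_vQ(j,v)]$. In this case a minimizer of $Q(j,\cdot)$ satisfies (4.8).

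Next we show that

$$\Gamma(\beta(j))\,Z(j)^p\le\bar\beta(j,v_j)\,X(j,v_j)^p. \tag{4.9}$$

If $v_j$ is good, this follows from (4.8) and Lemma 4.1. If it is not good, then

$$f(j,v_j)-\min_vf(j,v)\ge\frac1m-2\epsilon\ge\frac1{2m}\ge\frac{|Z(j)|}{4m},$$

and therefore

$$X(j,v_j)^p\ge\Bigl(1+\frac1{4m}\Bigr)^pZ(j)^p\ge e^{p/(5m)}Z(j)^p\ge B\,Z(j)^p.$$

The last step uses (4.5): both $m$ and $\ln B$ are at most $\sqrt B$, so $5m\ln B\le5B\le p$. Since $\Gamma(\beta(j))\le B$ and $\bar\beta\ge1$, (4.9) follows in this case too.

Finally, let $x,z\in\Re$ and $0\le b\le k/2$. Young's inequality gives

$$p\,x^kz\le k\,e^{-2b/k}x^p+e^{2b}z^p.$$

Since $1-e^{-y}\ge y/2$ for $y\in[0,1]$, it follows that

$$p\,x^k(x-z)\ge(1+b)\,x^p-e^{2b}z^p. \tag{4.10}$$

Apply (4.10) with $x=X(i,u)$, $z=Z(j)$ and $b=\beta(j)\le B\le k/2$. Summing with the weights $\xi(i,u)p_{ij}(u)$ over $(i,u)\in R$ and $j\in S_o$ yields

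$$p\,\langle X^k,X-PZ\rangle\ge\|X\|_p^p+\sum_{(i,u)\in R}\xi(i,u)\bar\beta(i,u)X(i,u)^p-\sum_{j\in S}\xi^+(j)e^{2\beta(j)}Z(j)^p.$$

By (2.4) and (4.9), each nonzero term of the last sum is at most $\xi(j,v_j)\bar\beta(j,v_j)X(j,v_j)^p$. These are distinct terms of the preceding sum, all of whose terms are nonnegative. This proves (4.7). □

### 4.3 Proof of Theorem 2.2

Let $f=\Phi r$ attain the minimum in (2.1). If $\epsilon>1/(4m)$, then

$$\|\bar Q_T-Q^*\|_\infty\le3+\epsilon\le(12m+1)\epsilon\le(2p+1)\epsilon,$$

and there is nothing more to prove. Assume from now on that $\epsilon\le1/(4m)$.

Consider the tensors

$$W_t=\sum_{t'<t}\delta_{t'}\,(\phi_{t'},q_{t'})^{\otimes k},$$

with the Euclidean inner product. The inner product of $W_t$ with $(\phi_t,q_t)^{\otimes k}$ is $G_t(\phi_t,q_t)$.

The target $\delta_t+q_t$ lies in $[-2,2]$, so (4.2) gives $\delta_tG_t(\phi_t,q_t)\le1$. Also, $|\delta_t|\le4$ and $\|(\phi_t,q_t)\|^2\le5$. Hence

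$$\|W_{t+1}\|^2\le\|W_t\|^2+2+16\cdot5^k,\qquad\text{and so}\qquad\|W_T\|^2\le17\cdot5^k\,T.$$

The tensor $(r,-1)^{\otimes k}$ has squared norm at most $2^k$. Taking its inner product with $W_T$, we find that on every sample path,

$$\sum_{t<T}\delta_t\,(\phi_t'r-q_t)^k\le\sqrt{17\cdot10^k\,T}\le4^p\sqrt T. \tag{4.11}$$

Let $\mathcal F_t$ be generated by the first $t$ records, and let $X_t=f-Q_t$, which is $\mathcal F_t$-measurable. The next record is independent of $\mathcal F_t$. By Proposition 4.1,

$$\mathrm E\bigl[\delta_t(\phi_t'r-q_t)^k\mid\mathcal F_t\bigr]=\langle X_t^k,\ \tilde FQ_t-Q_t\rangle\ge\frac1p\|X_t\|_p^p-2\epsilon\|X_t\|_p^k. \tag{4.12}$$

Put

$$Y_T=\Bigl(\frac1T\sum_{t<T}\|X_t\|_p^p\Bigr)^{1/p},\qquad y=\bigl(\mathrm E\,Y_T^p\bigr)^{1/p}.$$

From (4.11), (4.12) and Jensen's inequality,

$$y^p\le2p\epsilon\,y^{p-1}+p\,4^pT^{-1/2}.$$

For $a,b\ge0$, the inequality $y^p\le ay^{p-1}+b^p$ implies $y\le a+b$. Since $p^{1/p}\le3/2$, we obtain

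$$y\le2p\epsilon+6T^{-1/(2p)}.$$

By convexity, $\|\bar Q_T-Q^*\|_p\le Y_T+\epsilon$. This proves (2.6).

The summands in (4.11) are bounded by $4\cdot3^k$ in absolute value. By the strong law for bounded martingale differences, their average differs from the average of their conditional expectations by a term that tends to $0$ w.p.1. So (4.11) and (4.12) give

$$Y_T^p\le2p\epsilon\,Y_T^{p-1}+o(1)\quad\text{w.p.1.}$$

Hence $\limsup_TY_T\le2p\epsilon$ w.p.1, which proves (2.7). □

### 4.4 Error bound for greedy policies

Under Assumption 1.1, a greedy policy may be improper because of an error at a state that is rarely visited. A performance bound that is independent of the number of states has to allow for this possibility. The following proposition does so. Its proof is in Appendix A.

**Proposition 4.2** *Under the conditions of Theorem 2.2, suppose that $\|Q-Q^*\|_p\le\bar\epsilon$, and let $\mu(i)\in\arg\min_uQ(i,u)$ for all $i\in S$.*

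(i) *There is a policy with loss at most $52m\bar\epsilon$ whose episode from $\sigma$ coincides with that of $\mu$ with probability at least $1-52m^2\bar\epsilon$.*

(ii) *If every policy terminates in expected time at most $m$, then the loss of $\mu$ itself is at most $52m\bar\epsilon$.*

The instances of Theorem 2.1 belong to the class in part (ii). On that class, Corollary 2.1 therefore holds for the loss of the returned policy as well.

## 5 Concluding remarks

We have determined, up to an additive constant in the height of a tower, both the optimal error amplification and the sample size for learning approximately linear Q-factors of an SSP problem from off-policy transitions. The two proofs rest on the same recursion. In (3.1), each stage allows a trajectory to conceal an exponentially longer fall. In Lemma 4.1, each stage requires an exponentially larger weight.

Improper policies turn out to add nothing to the worst case, beyond the additive constant. The difficulty is already present when all policies are proper, and Proposition 2.1 locates it: the features may approximate $Q^*$ well while saying nothing about the time that remains until termination.

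The lower bound is a worst-case result, and we have made no attempt to reduce its constant $c$. It concerns a fixed exploring policy. It does not apply to methods that simulate policies of their own choosing, as the approximate algorithm of Yu and Bertsekas (2013a) may do, or to methods that use whole episodes. It also uses costs of both signs, and we do not know whether a tower can arise when all costs are nonnegative. For windows of $K>1$ transitions we have proved a lower bound of height $m/K-O(1)$, but not an upper bound of matching height.

## Appendix A: Proof of Proposition 4.2

Let $V(i)=\max_u|Q(i,u)-Q^*(i,u)|$ for $i\in S$, and let $V(0)=0$. Then $\Delta(i,\mu(i))\le2V(i)$. By (2.2) and the definition of $\xi$,

$$\mathrm E_\mu\bigl[V(i_t)^p\bigr]\le A^t\,\mathrm E_\nu\bigl[V(i_t)^p\bigr]\le A^{t+1}H_\nu\,\bar\epsilon^{\,p}.$$

Let $b=\lfloor t/(2m)\rfloor$. By (2.3), $A^{t+1}H_\nu\le4mA^{2m(b+2)}$. By (4.5), $p\ge8A^2e^{2m}$, so $(4mA^{4m})^{1/p}\le2$ and $A^{2m/p}\le2^{1/4}$. Thus

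$$\bigl(\mathrm E_\mu[V(i_t)^p]\bigr)^{1/p}\le2\cdot2^{b/4}\,\bar\epsilon.$$

Let $\mathcal A_t$ be the event that $i_t\ne0$ and the controls $u_0,\dots,u_{t-1}$ are all good. On this event the trajectory up to stage $t$ is also that of a stationary policy that uses only good controls. Markov's inequality, applied to successive blocks of $2m$ stages, gives $\mathbf P_\mu(\mathcal A_t)\le2^{-b}$.

By Hölder's inequality and $1-1/p\ge1/2$,

$$\mathrm E_\mu\Bigl[\sum_{t\ge0}\Delta(i_t,u_t)\,\mathbf 1_{\mathcal A_t}\Bigr]\le2m\sum_{b\ge0}4\cdot2^{b/4}\,2^{-b/2}\,\bar\epsilon\le52m\bar\epsilon. \tag{A.1}$$

By telescoping Bellman's equation, the loss of a policy with finite expected termination time equals the expected sum of its gaps. The left-hand side of (A.1) is therefore the loss of the policy that follows $\mu$ up to and including the first control that is not good, and acts optimally afterwards.

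Such a control has gap at least $1/m$. By (A.1), it occurs with probability at most $52m^2\bar\epsilon$. This proves part (i).

For part (ii), take $\mathcal A_t=\{i_t\ne0\}$. The same estimates hold, and the left-hand side of (A.1) is the loss of $\mu$. □
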